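# ORDER-OPTIMAL DETERMINISTIC ALGORITHMS FOR SYSTEMS OF NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of $n$ variational inequalities in Hilbert spaces. Each operator is Lipschitz continuous and strongly monotone in its own variable, and the matrix of relative coupling constants has spectral radius less than one. For fixed $n$, we determine up to a constant factor how many evaluations of each operator a deterministic algorithm needs to reach a given relative accuracy in a suitable weighted norm. One algorithm attains all $n$ bounds simultaneously. The lower bounds are proved in infinite dimension, for every operator that is not both well conditioned and weakly coupled. For $n=2$ this sharpens the convergence theorem of Cho, Fang, Huang and Hwang.

## 1. Introduction

Equilibrium models in mechanics, traffic and economics often consist of several variational inequalities, one for each subsystem, linked through their unknowns. The operators of such a system may differ greatly in conditioning and in the price of one evaluation. It is therefore natural to ask how often each of them must be evaluated.

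Kassay and Kolumbán [7] proved an existence theorem for a system of two inequalities. Cho, Fang, Huang and Hwang [4] proved unique solvability under strong monotonicity and Lipschitz conditions, together with convergence of a Mann iteration. For $n$ blocks, the corresponding hypothesis is a spectral radius condition familiar from game theory [16]. It makes the system strongly monotone in a weighted norm (see [17]), so that Tseng's method [19] applies. That method evaluates all operators equally often.

Several recent papers separate the work of the blocks. Zindari et al. [20] analysed local steps in weakly coupled games. Luo, Rodomanov and Stich [11] bounded the communication and the queries of each agent for monotone problems, with accuracy measured by a gap function. Separate counts for convex–concave saddle problems appear in [14] and [15]. For a single operator, rates between those of convex minimization and of monotone equations were obtained locally in [2], and globally in [10] when the gradient part can be evaluated on its own.

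Let $H_1,\dots,H_n$ be real Hilbert spaces and $H=H_1\times\dots\times H_n$. Let $\varphi_i:H_i\to R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $F_i:H\to H_i$. We seek $x^*\in H$ such that

$$\langle F_i(x^*),y-x_i^*\rangle+\varphi_i(y)-\varphi_i(x_i^*)\ge0,\qquad y\in H_i,\quad i=1,\dots,n.\tag{1.1}$$

The case $n=2$ is the problem of [4].

Our aim is to find the optimal number of evaluations of each $F_i$. Suppose that $F_i$ is $r_i$-strongly monotone and $s_i$-Lipschitz in $x_i$, and $\tau_{ij}$-Lipschitz in $x_j$ for $j\ne i$. Suppose also that the matrix $\Gamma=(\tau_{ij}/r_i)$, with zero diagonal, has spectral radius $\operatorname{spr}\Gamma<1$. Let $\sigma_ir_i\le s_i$ bound the curl of $F_i$ in $x_i$ (Definition 2.2), and put

$$\kappa_i=\frac{s_i}{r_i},\qquad \delta_i=\frac1{[(I-\Gamma)^{-1}]_{ii}},\qquad N_i=\frac{1+\sqrt{\kappa_i(\delta_i+\sigma_i)}}{\delta_i}.\tag{1.2}$$

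The choice $\sigma_i=\kappa_i$ is always valid, so the curl bound adds no hypothesis to those of [4]. With relative accuracy $\varepsilon$ measured in weighted norms, we prove the following.

* An explicit algorithm uses at most $16n(\kappa_i/\delta_i)\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F_i$, for all $i$ at once (Theorem 4.1).
* A recursive algorithm uses at most $C^nN_i\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F_i$, for all $i$ at once, where $C$ is an absolute constant (Theorem 4.2).
* If $\kappa_i\ge2$ or $\delta_i\le1/2$, then in infinite dimension every deterministic algorithm needs $N_i\log(1/\varepsilon)/520$ evaluations of $F_i$ in the worst case, even when the other operators are free (Theorem 5.1).

For two blocks with equal constants and $\kappa\ge2$, the estimate of [4] gives at best the order $\kappa^2\delta^{-2}\log(1/\varepsilon)$. Weighted monotonicity and Tseng's method give the order $(\max_j\kappa_j)(1-\operatorname{spr}\Gamma)^{-1}\log(1/\varepsilon)$ for every operator.

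In (1.2) the conditioning and the curl of the other operators do not appear, and the whole network enters through $\delta_i$ alone. This number is at least $1-\operatorname{spr}\Gamma$ and may be far larger. For example, let $n=3$, $\Gamma_{12}=\Gamma_{21}=\gamma$, $\Gamma_{13}=\Gamma_{31}=\sqrt{(1-\gamma^2)/2}$ and $\Gamma_{23}=\Gamma_{32}=0$. Then $\delta_3=1/2$, while $\operatorname{spr}\Gamma\to1$ as $\gamma\to1$.

To our knowledge, the characterization (1.2) and its simultaneous attainment are new. The constant $C$ is large, and we make no claim of optimality in $n$ or about randomized algorithms.

Several tools are borrowed. We use Tseng's step [19], Nesterov's acceleration [13] and the inexact proximal step of Solodov and Svaiter [18]. We also use contracted subproblems [5], [8], recursive regularization [1], [9], and comparison with the problem frozen at its solution [6]. Nested reductions with relative residual tests occur in [11] and [15]. The lower bound uses the resisting oracle of [12] and a modification of the tridiagonal example in [13].

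Section 2 contains definitions and two lemmas. Section 3 recalls unique solvability in the form needed later. The algorithms are constructed in Section 4, and their optimality is proved in Section 5.

## 2. Preliminaries

In this section $X$ is a real Hilbert space. All constants implied by $O(\cdot)$ in this paper are absolute.

**DEFINITION 2.1.** A mapping $B:X\to X$ is *$r$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge r\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $r=0$. For a proper convex lower semicontinuous $f$ and $\eta>0$, the *resolvent* is $J_f^\eta=(I+\eta\partial f)^{-1}$.

The subdifferential $\partial f$ is monotone, and $J_f^\eta$ is everywhere defined and nonexpansive [3]. We use two facts that follow by expanding squares. First, if $B$ is $r$-strongly monotone and $L$-Lipschitz, then $B-rI$ is monotone and $\sqrt{L^2-r^2}$-Lipschitz. Second,

$$\|z'-w\|\le\|z-w\|\quad\Longrightarrow\quad 2\langle z-z',w\rangle\le\|z\|^2-\|z'\|^2.\tag{2.1}$$

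**DEFINITION 2.2.** For a Lipschitz mapping $A:X\to X$, put $I_A(u,v)=\int_0^1\langle A(u+t(v-u)),v-u\rangle\,dt$. We say that $A$ has *curl at most $c$* if

$$|I_A(u,v)+I_A(v,w)+I_A(w,u)|\le c\|v-u\|\,\|w-u\|,\qquad u,v,w\in X.$$

By Green's formula on a triangle, an $L$-Lipschitz mapping has curl at most $L$, and a $C^1$ mapping with $\|A'(x)-A'(x)^*\|\le2c$ has curl at most $c$. Gradients have curl $0$. Adding a constant or a multiple of the identity does not affect the bound.

We write $F_i(y,z)$ for the value of $F_i$ at the point obtained from $z\in H$ by replacing $z_i$ with $y\in H_i$.

**DEFINITION 2.3.** Let $0<r_i\le s_i$, $0\le\sigma_i\le\kappa_i=s_i/r_i$, $\tau_{ij}\ge0$ and $\tau_{ii}=0$. The problem (1.1) is *admissible* with these constants if:

(A1) each $F_i(\cdot,z)$ is $r_i$-strongly monotone and $s_i$-Lipschitz, with curl at most $\sigma_ir_i$;

(A2) $\|F_i(y,z)-F_i(y,z')\|\le\sum_j\tau_{ij}\|z_j-z_j'\|$ for all $i,y,z,z'$;

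(A3) $\Gamma=(\tau_{ij}/r_i)$ satisfies $\operatorname{spr}\Gamma<1$.

Under (A3), put $Q=(q_{ij})=(I-\Gamma)^{-1}=\sum_{k\ge0}\Gamma^k$. Then $\delta_i=1/q_{ii}\in(0,1]$.

**LEMMA 2.1.** *Assume (A3), and let $v_i=\sum_kq_{ik}$. Then*

$$\Gamma v\le v,\qquad \sum_jq_{ij}\delta_jv_j\le nv_i.\tag{2.2}$$

*Moreover, there are $\omega_i>0$ such that*

$$\sum_i\omega_i(\Gamma t)_i^2\le\sum_i\omega_i\Big(1-\frac{\delta_i}n\Big)t_i^2,\qquad t\in[0,\infty)^n.\tag{2.3}$$

*Proof.* Give each walk in $\{1,\dots,n\}$ the product of the entries of $\Gamma$ along it as its weight. Then $q_{ik}$ is the total weight of the walks from $i$ to $k$. Cutting at the first visit to $j$ shows that those which visit $j$ have total weight $q_{ij}q_{jk}/q_{jj}$. This gives the classical inequality

$$q_{ij}\delta_jq_{jk}\le q_{ik}.\tag{2.4}$$

Summing over $j$ and $k$, and noting that $(\Gamma v)_i=v_i-1$, we obtain (2.2).

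Put $u_j=\sum_iq_{ij}$ and $\pi_k=\sum_ju_j\delta_jq_{jk}>0$. By (2.4), $\pi_k\le nu_k$. Hence $(\Gamma^T\pi)_k=\pi_k-\delta_ku_k\le(1-\delta_k/n)\pi_k$. The Cauchy–Schwarz inequality and $\Gamma v\le v$ give

$$(\Gamma t)_i^2\le v_i\sum_j\Gamma_{ij}t_j^2/v_j.\tag{2.5}$$

Multiplying by $\omega_i=\pi_i/v_i$ and summing proves (2.3). □

Fix any positive weights satisfying (2.3), and define

$$\|x\|_v=\max_i\frac{\|x_i\|}{v_i},\qquad \|x\|_\omega^2=\sum_i\omega_i\delta_i\|x_i\|^2.$$

Passing to the usual product norm only adds a constant, depending on the weights, to $\log(1/\varepsilon)$ in our upper bounds.

**LEMMA 2.2.** *Let $A:X\to X$ be monotone and $L$-Lipschitz, with curl at most $c$ and $A0=0$. Then $h(u)=I_A(0,u)$ is nonnegative. Let $t\ge0$, $\eta>0$, $u,z,w\in X$, and put*

$$y=\frac{tu+\eta z}{t+\eta},\qquad u'=\frac{tu+\eta w}{t+\eta}.$$

*Then*

$$(t+\eta)h(u')-th(u)\le\eta\langle Ay,w\rangle+\frac{L\eta^2}{2(t+\eta)}\|w-z\|^2+c\eta\|y\|\big(\|w-z\|+\|z-y\|\big).$$

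*Proof.* Monotonicity gives $0\le h(x)\le\langle Ax,x\rangle$ for all $x$. The curl bound gives $|h(x)-h(y)-I_A(y,x)|\le c\|y\|\|x-y\|$. Therefore

$$h(u')\le h(y)+\langle Ay,u'-y\rangle+\tfrac L2\|u'-y\|^2+c\|y\|\|u'-y\|,$$

$$h(u)\ge h(y)+\langle Ay,u-y\rangle-c\|y\|\|u-y\|.$$

Multiply these by $t+\eta$ and $t$, respectively, and subtract. The claim follows from $h(y)\le\langle Ay,y\rangle$ and the identities $(t+\eta)(u'-y)=\eta(w-z)$ and $t(y-u)=\eta(z-y)$. □

## 3. The existence and uniqueness theorems

Unique solvability under (A3) is known; see [4] and [16]. We derive it for a class of systems that is closed under the operations of Section 4.

**DEFINITION 3.1.** A *normalized system* $P$ is a problem of the form (1.1), with any number of blocks, operators $\Phi_i$ and functionals $\psi_i$, together with numbers $1\le a_i\le L_i$ and $0\le c_i\le L_i$ such that:

(N1) each $\Phi_i(\cdot,z)$ is $a_i$-strongly monotone and $L_i$-Lipschitz, with curl at most $c_i$;

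(N2) the numbers $E_i(z,z')=\sup_y\|\Phi_i(y,z)-\Phi_i(y,z')\|$ satisfy

$$\sum_i\frac{E_i(z,z')^2}{a_i}\le\sum_i(a_i-1)\|z_i-z_i'\|^2.$$

For such a system we use the norm $\|x\|^2=\sum_i\|x_i\|^2$ and write

$$T_i(x)=\Phi_i(x)+\partial\psi_i(x_i),\qquad T=(T_i)_i,\qquad W_i=a_i+\sqrt{L_i(1+c_i)}.$$

Its solutions are the zeros of $T$.

**THEOREM 3.1.** *For a normalized system, $T$ is $\frac12$-strongly monotone and has exactly one zero $x^*$. In particular, $\|w-x^*\|\le2\|g\|$ whenever $g\in T(w)$.*

*Proof.* Let $g_i\in T_i(w)$, $g_i'\in T_i(w')$ and $E_i=E_i(w,w')$. By (N1),

$$\langle g_i-g_i',w_i-w_i'\rangle\ge a_i\|w_i-w_i'\|^2-E_i\|w_i-w_i'\|\ge\frac{a_i}2\|w_i-w_i'\|^2-\frac{E_i^2}{2a_i}.\tag{3.1}$$

By (N2), the right sides sum to at least $\frac12\|w-w'\|^2$. The same calculation applies to the Lipschitz mapping $\Phi=(\Phi_i)_i$. Hence $x\mapsto(J_{\psi_i}^\eta[x_i-\eta\Phi_i(x)])_i$ is a contraction for small $\eta>0$. Its fixed points are the zeros of $T$. □

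**THEOREM 3.2.** *An admissible problem (1.1), with the norm $\|\cdot\|_\omega$, is equivalent to a normalized system with $W_i\le nN_i$. In particular, it has exactly one solution.*

*Proof.* Multiply the inner product of $H_i$ by $\omega_i\delta_i$. This preserves (A1). Put

$$a_i=\frac n{\delta_i},\quad L_i=a_i\kappa_i,\quad c_i=a_i\sigma_i,\quad \Phi_i=\frac{a_i}{r_i}F_i,\quad \psi_i=\frac{\omega_i\delta_ia_i}{r_i}\varphi_i.$$

The solutions are unchanged, (N1) holds, and $W_i\le nN_i$. Let $t_j=\|z_j-z_j'\|$ in the original norm. By (A2) and (2.3), the left side of (N2) is at most

$$n\sum_i\omega_i(\Gamma t)_i^2\le\sum_i(a_i-1)\omega_i\delta_it_i^2,$$

which is its right side. □

**REMARK 3.1.** Condition (A3) cannot be weakened. If $\operatorname{spr}\Gamma\ge1$, then $I-\Gamma/\operatorname{spr}\Gamma$ is singular by the Perron–Frobenius theorem. Take $H_i=R$, $\varphi_i=0$ and $F_i(x)=r_i(x-\Gamma x/\operatorname{spr}\Gamma-f)_i$. For a suitable $f$ there is no solution.

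**REMARK 3.2.** For $n=2$, write $\tau=\tau_{12}$ and $\xi=\tau_{21}$. The hypothesis of [4], as used in its proofs, is that for some $\rho,\beta>0$,

$$k=\max\Big\{\sqrt{1-2\rho r_1+\rho^2s_1^2}+\beta\xi,\ \sqrt{1-2\beta r_2+\beta^2s_2^2}+\rho\tau\Big\}<1.$$

This forces $\beta\xi<\rho r_1$ and $\rho\tau<\beta r_2$. Hence $\tau\xi<r_1r_2$, which is (A3), and

$$\delta_1=\delta_2=\delta:=1-\frac{\tau\xi}{r_1r_2}.$$

The convergence factor proved in [4] is at least $k$. Let $r_i=1$, $s_i=\kappa\ge2$ and $\tau=\xi$, and put $k_0=\sqrt{1-(1-\tau)^2/(\kappa^2-1)}$. By the Cauchy–Schwarz inequality,

$$\sqrt{(1-\rho)^2+\rho^2(\kappa^2-1)}+\rho\tau\ge k_0(1-\rho)+\rho\ge k_0.$$

The same holds for $\beta$, so averaging gives $k\ge k_0=1-O(\delta^2/\kappa^2)$. This justifies the comparison in Section 1.

## 4. Iterative algorithms and convergence theorems

In the estimates below we often translate the origin so that $x^*=0$. This is done only in the analysis.

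Our first algorithm ignores the curl. Each block runs on its own clock and reads time averages of the others.

**ALGORITHM 4.1.** Let $p\in H$, $\ell_i=\delta_i/\kappa_i$ and $z_{i,0}=w_{i,0}=p_i$. Define a step function $w(t)$ by $w_i(t)=w_{i,k}$ for $k\ell_i\le t<(k+1)\ell_i$. At each time $k\ell_i\le8n$ with $k\ge1$, block $i$ forms the mean $b$ of $w(t)$ over $[(k-1)\ell_i,k\ell_i)$ and computes

$$\begin{cases}w_{i,k}=J_{\varphi_i}^{1/s_i}\big[z_{i,k-1}-F_i(z_{i,k-1},b)/s_i\big],\\[2pt] z_{i,k}=w_{i,k}-\big(F_i(w_{i,k},b)-F_i(z_{i,k-1},b)\big)/s_i.\end{cases}$$

The output $p^+$ is the mean of $w(t)$ over $[0,8n]$.

**THEOREM 4.1.** *For an admissible problem, Algorithm 4.1 evaluates each $F_i$ at most $16n\kappa_i/\delta_i$ times, and $\|p^+-x^*\|_v\le\frac12\|p-x^*\|_v$. Its repetition therefore converges strongly to $x^*$, and $\lceil\log_2(1/\varepsilon)\rceil$ repetitions give relative error at most $\varepsilon$.*

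*Proof.* The count is immediate. Let $x^*=0$, so that $-F_i(0)\in\partial\varphi_i(0)$. Each step satisfies

$$s_i(z_{i,k-1}-z_{i,k})\in F_i(w_{i,k},b)+\partial\varphi_i(w_{i,k}),\qquad \|z_{i,k}-w_{i,k}\|\le\|z_{i,k-1}-w_{i,k}\|.$$

Put $\mu=\sum_j\Gamma_{ij}\|b_j\|$. By (2.1), (A1) and (A2),

$$\kappa_i\big(\|z_{i,k-1}\|^2-\|z_{i,k}\|^2\big)\ge2\|w_{i,k}\|^2-2\mu\|w_{i,k}\|\ge\|w_{i,k}\|^2-\mu^2.\tag{4.1}$$

By (2.5) and Jensen's inequality,

$$\ell_i\mu^2\le v_i\sum_j\frac{\Gamma_{ij}}{v_j}\int_{(k-1)\ell_i}^{k\ell_i}\|w_j(t)\|^2dt.$$

Put $Y_i=v_i^{-1}\int_0^{8n}\|w_i(t)\|^2dt$. Multiply (4.1) by $\ell_i/v_i$, sum over $k$, and add the contribution of $[0,\ell_i)$. We obtain

$$Y_i\le(\Gamma Y)_i+(\delta_i+\ell_i)\|p_i\|^2/v_i\le(\Gamma Y)_i+2\delta_iv_i\|p\|_v^2.$$

Since $Q\ge0$, (2.2) yields $Y_i\le2nv_i\|p\|_v^2$. Hence $\|p_i^+\|^2\le v_iY_i/(8n)\le v_i^2\|p\|_v^2/4$. □

We now state the main theorem.

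**THEOREM 4.2.** *There is an absolute constant $C$ with the following property. For an admissible problem with known constants and any $p\in H$, a deterministic algorithm computes $p^+$ with*

$$\|p^+-x^*\|_\omega\le\tfrac12\|p-x^*\|_\omega.$$

*Simultaneously for all $i$, it uses at most $C^nN_i$ evaluations of $F_i$ and at most as many resolvents of $\varphi_i$. Its repetition converges strongly to $x^*$ and reaches relative error $\varepsilon\in(0,1)$ with at most $C^nN_i\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F_i$.*

The proof is an induction over normalized systems, for which we need some terminology. Given a starting point $p$:

* a *halving step* returns $p'$ with $\|p'-x^*\|\le\frac12\|p-x^*\|$;
* a *residual step* returns $w$ and $g\in T(w)$ with $\|g\|\le\frac18\|p-x^*\|$.

By Theorem 3.1, a residual step gives $\|w-x^*\|\le\frac14\|p-x^*\|$. Three successive residual steps therefore give $\|g\|\le\|p-x^*\|/128$. A step has *cost $K$* if, for every $i$, it evaluates $\Phi_i$ at most $KW_i$ times.

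The *size* of a system is its number of blocks plus the number of indices with $c_i>1/100$. Put $\theta=1/64$ and

$$m(P)=\begin{cases}L_1&\text{if $P$ has one block},\\ \min_ia_i&\text{otherwise},\end{cases}\qquad \Lambda(P)=\frac{m(P)}{\theta^2}.$$

We call $P$ *terminal* if $m(P)\le1+\theta^2$.

For $\lambda\ge0$ and a point $q$, let $P[\lambda,q]$ be the system with operator $(T+\lambda(\cdot-q))/(1+\lambda)$ and parameters

$$a_i'=\frac{a_i+\lambda}{1+\lambda},\qquad L_i'=\frac{L_i+\lambda}{1+\lambda},\qquad c_i'=\frac{c_i}{1+\lambda}.\tag{4.2}$$

It is normalized, because the right side of (N2) is divided by $1+\lambda$ and the left side by at least $1+\lambda$. Its size does not exceed that of $P$, and it is terminal when $\lambda\ge\Lambda(P)$.

**LEMMA 4.1.** *A system of size one has a halving step of cost $O(1)$.*

*Proof.* There is one block, and $c\le1/100$. Put $M=\lceil4\sqrt L\rceil$, $t_k=k^2/(4L)$ and $\eta_k=t_k-t_{k-1}$. Then $L\eta_k^2\le t_k$ and $4\le t_M\le25/4$. Starting from $u_0=z_0=p$, compute for $k=1,\dots,M$

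$$y_k=\frac{t_{k-1}u_{k-1}+\eta_kz_{k-1}}{t_k},\qquad z_k=J_\psi^{\eta_k/(1+\eta_k)}\Big[\frac{z_{k-1}-\eta_k(\Phi(y_k)-y_k)}{1+\eta_k}\Big],$$

$$u_k=\frac{t_{k-1}u_{k-1}+\eta_kz_k}{t_k}.$$

Let $x^*=0$, $Ay=\Phi(y)-\Phi(0)-y$ and $Z=\max_{0\le k\le M}\|z_k\|$. Monotonicity of $\partial\psi$ gives

$$(1+2\eta_k)\|z_k\|^2-\|z_{k-1}\|^2+\|z_k-z_{k-1}\|^2+2\eta_k\langle Ay_k,z_k\rangle\le0.$$

Since $\|y_k\|\le Z$, Lemma 2.2 gives

$$2t_kh(u_k)-2t_{k-1}h(u_{k-1})\le2\eta_k\langle Ay_k,z_k\rangle+\|z_k-z_{k-1}\|^2+8c\eta_kZ^2.$$

Add these inequalities and sum them. As $h\ge0$ and $8ct_M\le1/2$,

$$\|z_k\|^2+2\sum_{l=1}^k\eta_l\|z_l\|^2\le\|p\|^2+\tfrac12Z^2,\qquad 0\le k\le M.$$

Thus $Z^2\le2\|p\|^2$. By convexity, $t_M\|u_M\|^2\le\sum_l\eta_l\|z_l\|^2\le\|p\|^2$. We return $u_M$. □

The next lemma removes one block from a terminal system.

**LEMMA 4.2.** *Suppose that all systems of size less than $s$ have residual steps of cost $K\ge1$. Then terminal systems of size at most $s$ have residual steps of cost $O(K)$.*

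*Proof.* Put $d=\|p-x^*\|$. If there is one block, then $B=I-\Phi$ is Lipschitz with constant $\sqrt{L^2-1}\le2\theta$. Put $w=J_\psi^1(Bp)$ and $g=Bp-Bw\in T(w)$. Since $x^*=J_\psi^1(Bx^*)$, we have $\|w-x^*\|\le2\theta d$. Hence $\|g\|\le2\theta(1+2\theta)d\le d/8$.

Now let there be several blocks, numbered so that $a_1\le1+\theta^2\le2$. A subscript $-$ denotes the components with $i\ge2$. Let $g_i\in T_i(w)$ and $g_i'\in T_i(w')$ for $i\ge2$, and let $\Delta$ denote differences. Summing (3.1) over $i\ge2$ and using (N2) gives

$$2\langle\Delta g_-,\Delta w_-\rangle\ge\|\Delta w_-\|^2+\tfrac12E_1(w,w')^2-\theta^2\|\Delta w_1\|^2.$$

Equivalently,

$$\tfrac12E_1(w,w')^2+\|\Delta w_--\Delta g_-\|^2\le\theta^2\|\Delta w_1\|^2+\|\Delta g_-\|^2.\tag{4.3}$$

Let $P_u$ consist of the blocks $i\ge2$, with the first variable fixed at $u$. It is normalized with the same parameters and has size less than $s$. By (4.3), its solution lies within $\theta\|u-x_1^*\|$ of $x_-^*$. If $\|u-x_1^*\|\le d$, that solution is within $2d$ of $p_-$, and three residual steps from $p_-$ give a residual of norm at most $\theta d$. We make three computations.

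(i) Apply these steps to $P_{p_1}$. This gives $w'=(p_1,w_-')$ and $g_-'$ with $\|g_-'\|\le\theta d$. By (4.3), $E_1(w',x^*)\le2\theta d$.

(ii) The one-block system with operator $\Phi_1(\cdot,w')+\partial\psi_1$ also has size less than $s$. It is $1$-strongly monotone, so its solution is within $2\theta d$ of $x_1^*$, and hence within $2d$ of $p_1$. Three residual steps from $p_1$ give $w_1$ and a residual $\hat g_1$ with $\|\hat g_1\|\le\theta d$. Then $\|w_1-x_1^*\|\le3\theta d\le d$ and $\|w_1-p_1\|\le2d$.

(iii) Apply three residual steps to $P_{w_1}$ from $p_-$. This gives $w=(w_1,w_-)$ and $g_-$ with $\|g_-\|\le\theta d$. By (4.3), $E_1(w,w')\le4\theta d$.

Finally, put $g_1=\hat g_1+\Phi_1(w_1,w)-\Phi_1(w_1,w')$. Then $g=(g_1,g_-)\in T(w)$ and $\|g\|\le6\theta d\le d/8$. The cost is $O(K)$. □

The following proximal scheme either makes one more curl small or produces a terminal system. The blocks whose curl is already small are contracted, so that the number of proximal steps does not spoil their counts.

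**LEMMA 4.3.** *Suppose that all systems of size less than $s$, and all terminal systems of size at most $s$, have residual steps of cost $K\ge1$. Then every system $P$ of size at most $s$ has a halving step of cost $O(K)$.*

*Proof.* By Lemma 4.1 we may assume that the size is at least two. Put

$$S=\{i:c_i\le1/100\},\qquad \lambda=\min\big(\{\Lambda(P)\}\cup\{100c_i:i\notin S\}\big)\ge1,\qquad M=\lceil8\lambda\rceil.$$

If $S\ne\emptyset$, then $P$ has at least two blocks.

*Construction.* Let $p_0=u_0=p$. For $k=1,\dots,M$, define $P^k$ by keeping all $\psi_i$, keeping $\Phi_i$ for $i\notin S$, and setting

$$\Phi_i^k(w,z)=\Phi_i(y,z)+a_i(w-y),\qquad y=\frac{(k-1)u_{k-1,i}+w}k,\qquad i\in S.$$

The mapping $\Phi_i(\cdot,z)-a_iI$ is monotone and $L_i$-Lipschitz. The substitution $w\mapsto y$ divides its Lipschitz and curl bounds by $k$, and $E_i$ does not increase. Thus $P^k$ is normalized, with parameters $a_i$, $a_i+L_i/k$, $c_i/k$ for $i\in S$. Also $\Lambda(P^k)=\Lambda(P)$. Denote its operator by $T^k$.

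The system $P^k[\lambda,p_{k-1}]$ has size at most $s$. If $\lambda=\Lambda(P)$, it is terminal. Otherwise $\lambda=100c_j$ for some $j\notin S$, and its size is less than $s$ by (4.2). In both cases we apply a residual step to it from $p_{k-1}$.

Let $D$ be the distance from $p_{k-1}$ to the solution of this system. The step yields $w_k$ and $f_k\in T^k(w_k)$ with

$$\|f_k+\lambda(w_k-p_{k-1})\|\le\frac{(1+\lambda)D}8\le\frac{\lambda D}4,\qquad \|w_k-p_{k-1}\|\ge\frac{3D}4.$$

Put $p_k=p_{k-1}-f_k/\lambda$ and $u_k=(w_1+\dots+w_k)/k$. The output is $u_M$.

*Accuracy.* Let $x^*=0$. We have $\|p_k-w_k\|\le\|p_{k-1}-w_k\|$, so (2.1) gives

$$2\sum_{k=1}^M\langle f_k,w_k\rangle\le\lambda\|p\|^2.\tag{4.4}$$

Put $A_iy=\Phi_i(y,0)-\Phi_i(0,0)-a_iy$. Let $y_{k,i}=u_{k,i}$ for $i\in S$, and $y_{k,i}=w_{k,i}$ otherwise. Monotonicity of $\partial\psi_i$ gives

$$\langle f_{k,i},w_{k,i}\rangle\ge a_i\|w_{k,i}\|^2-E_i(w_k,0)\|w_{k,i}\|+\langle A_iy_{k,i},w_{k,i}\rangle.$$

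The last term is nonnegative for $i\notin S$. Summing as in (3.1), we get

$$\langle f_k,w_k\rangle\ge\tfrac12\|w_k\|^2+\sum_{i\in S}\langle A_iu_{k,i},w_{k,i}\rangle.\tag{4.5}$$

For $i\in S$, apply Lemma 2.2 with $t=k-1$, $\eta=1$, $u=u_{k-1,i}$ and $z=w=w_{k,i}$, and sum over $k$. Together with Hardy's inequality $\sum_k\|u_{k,i}\|^2\le4\sum_k\|w_{k,i}\|^2$, this gives

$$\sum_k\langle A_iu_{k,i},w_{k,i}\rangle\ge-c_i\sum_k\|u_{k,i}\|\|w_{k,i}-u_{k,i}\|\ge-6c_i\sum_k\|w_{k,i}\|^2.$$

Since $6c_i\le1/4$, (4.4) and (4.5) yield $M\|u_M\|^2\le\sum_k\|w_k\|^2\le2\lambda\|p\|^2$. Hence $\|u_M\|\le\|p\|/2$.

*Cost.* Let $W_i^k$ be the quantity $W_i$ for $P^k[\lambda,p_{k-1}]$. If $i\notin S$, then $\lambda\le100c_i\le100L_i$. Hence $\lambda=O(W_i)$, and (4.2) gives $W_i^k=O(1+W_i/\lambda)$.

If $i\in S$, then $\lambda\le a_i/\theta^2=O(W_i)$ and

$$W_i^k=O\Big(1+\frac{a_i}\lambda+\sqrt{\frac{L_i}{k\lambda}}\Big).$$

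Since $M\le9\lambda$, in both cases $\sum_{k\le M}W_i^k=O(\lambda+W_i)=O(W_i)$. □

**LEMMA 4.4.** *Suppose that all systems of size at most $s$ have halving steps of cost $K$, and that the terminal ones have residual steps of cost $K$. Then every system $P$ of size at most $s$ has a residual step of cost $O(K)$.*

*Proof.* Let $J$ be the least integer with $2^J-1\ge\Lambda(P)$. Put $T^{(0)}=T$, $p_0=p$, $d=\|p-x^*\|$ and $\beta=1/32$. For $0\le j<J$, obtain $p_{j+1}$ from $p_j$ by five halving steps for $2^{-j}T^{(j)}$, and set

$$T^{(j+1)}=T^{(j)}+2^j(\cdot-p_{j+1}).$$

This is possible because, for $j\ge1$, $2^{-j}T^{(j)}$ is the operator of $P[2^j-1,q]$, where $q$ is a known convex combination of $p_1,\dots,p_j$.

Let $x^{(j)}$ be the zero of $T^{(j)}$. Monotonicity of $T^{(j)}$ gives $\langle p_{j+1}-x^{(j+1)},x^{(j+1)}-x^{(j)}\rangle\ge0$. Therefore

$$\|p_{j+1}-x^{(j+1)}\|\le\|p_{j+1}-x^{(j)}\|\le\beta\|p_j-x^{(j)}\|.$$

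It follows that $\|p_j-x^{(j)}\|\le\beta^jd$ and $\|p_{j+1}-p_j\|\le2\beta^jd$.

The system at level $J$ is terminal. A residual step from $p_J$ gives $w$ and $\hat g\in T^{(J)}(w)$ with $\|\hat g\|\le(2\beta)^Jd/8$ and $\|w-p_J\|\le2\beta^Jd$. Hence $\|w-p_j\|\le3\beta^jd$ for all $j\le J$. We return $w$ and

$$g=\hat g-\sum_{j=1}^J2^{j-1}(w-p_j)\in T(w),$$

which satisfies

$$\|g\|\le\Big(\frac\beta4+\frac{3\beta}{1-2\beta}\Big)d\le\frac d8.$$

By (4.2) and $c_i\le L_i$, the quantity $W_i$ at level $j$ is at most $2+2^{1-j/2}W_i$. Its sum over the levels is $O(J+W_i)$. Finally, $\Lambda(P)\le W_i^2/\theta^2$ for every $i$, so $J=O(W_i)$. □

*Proof of Theorem 4.2.* Suppose that all systems of size less than $s$ have residual steps of cost $K\ge1$. For $s=1$ this holds vacuously with $K=1$. Lemmas 4.2, 4.3 and 4.4, applied in that order, give residual steps of cost $C_0K$ for all systems of size at most $s$, where $C_0$ is absolute.

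The system of Theorem 3.2 has size at most $2n$, so it has a residual step of cost $C_0^{2n}$. This step at least halves the distance to $x^*$.

In every auxiliary system, one evaluation of the $i$th operator requires one evaluation of $F_i$ and none of the other operators. Its functional is a positive multiple of $\varphi_i$. Resolvents occur only in Lemma 4.1 and in the one-block case of Lemma 4.2, each time together with an evaluation. Thus both counts are at most $nC_0^{2n}N_i\le(2C_0^2)^nN_i$. □

## 5. The optimality theorems

A *deterministic algorithm* knows the constants of Definition 2.3 and the functionals $\varphi_j$. It evaluates the operators at points that depend in an arbitrary way on earlier answers, and it returns a point after finitely many evaluations.

**THEOREM 5.1.** *Fix constants as in Definition 2.3, satisfying (A3), and an index $i$ with $\kappa_i\ge2$ or $\delta_i\le1/2$. Let $H_j=\ell^2$ and $\varphi_j=0$ for all $j$. Give $H$ any weighted Euclidean or weighted maximum product norm, and let $0<\varepsilon<1$. Suppose that on every admissible problem a deterministic algorithm started at $0$ evaluates $F_i$ at most $N$ times and returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. Then*

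$$N\ge\frac{N_i}{520}\log\frac1\varepsilon,$$

*however often the other operators are evaluated.*

*Proof.* Write $\kappa,\sigma,\delta$ for $\kappa_i,\sigma_i,\delta_i$. For an orthonormal basis $(e_k)_{k\ge1}$, let $S$ be the shift $Se_k=e_{k+1}$, and put $V_k=\operatorname{span}\{e_1,\dots,e_k\}$. We use the operators

$$F_j(x)=r_j\Big(x_j-\sum_l\Gamma_{jl}x_l\Big),\qquad j\ne i,$$

$$F_i(x)=r_i\Big(x_i+Ax_i-U\sum_l\Gamma_{il}x_l-f\Big).$$

Here $U\in\{I,S\}$, $f\in V_1$, and $A$ is linear and monotone with $\|A\|\le\kappa-1$ and $\|A-A^*\|\le2\sigma$. Such problems are admissible.

Put $b_j=q_{ji}/q_{ii}$. Then $b_i=1$, $(\Gamma b)_i=1-\delta$, and $(\Gamma b)_j=b_j$ for $j\ne i$. Hence the solution is $x^*=(b_j\zeta)_j$ whenever

$$\zeta+A\zeta-(1-\delta)U\zeta=f.\tag{5.1}$$

We shall arrange that

$$\zeta=\sum_{k\ge1}\exp(-tk)\,e_k,\qquad \frac1t\ge\frac{N_i}{130}.\tag{5.2}$$

*Case 1: $\kappa\ge2$ and $\kappa(\delta+\sigma)\ge1$.* Put $\alpha=\kappa/16$ and $\beta=\sigma/16$. Let $m=\lfloor\sqrt{\kappa/\sigma}\rfloor$ if $\sigma>0$, and $m=1$ otherwise. Take

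$$U=I,\qquad A=\alpha(2I-S-S^*)+\beta\big((S^*)^m-I\big).$$

Since $S$ is an isometry and $\beta m^2\le\alpha$,

$$\langle Ax,x\rangle=\alpha\|x-Sx\|^2-\tfrac\beta2\|x-S^mx\|^2\ge\big(\alpha-\tfrac12\beta m^2\big)\|x-Sx\|^2\ge0.$$

Also $\|A\|\le4\alpha+2\beta\le\kappa-1$ and $\|A-A^*\|\le2\beta$. Let $t>0$ be the root of

$$\alpha(2\cosh t-2)+\beta(1-\exp(-mt))=\delta.$$

Then the vector $\zeta$ in (5.2) satisfies (5.1) with $f=\alpha e_1$.

We always have $\alpha t^2\le\delta$, so $1/t\ge\sqrt{\kappa\delta}/(4\delta)$. If $\sigma>32\delta$, then $1-\exp(-mt)\le\delta/\beta<1/2$, and so $mt\le2\delta/\beta$. As $m\ge\frac12\sqrt{\kappa/\sigma}$, this gives $1/t\ge\sqrt{\kappa\sigma}/(64\delta)$. Using the first bound for $\sigma\le32\delta$ and the second otherwise, we obtain

$$\frac1t\ge\frac{\sqrt{\kappa(\delta+\sigma)}}{65\delta}\ge\frac{N_i}{130}.$$

*Case 2: the remaining parameters.* Here $\delta\le1/2$ and $\kappa(\delta+\sigma)\le5$, so $N_i\le4/\delta$. Take $A=0$, $U=S$, $f=(1-\delta)e_1$ and $t=-\log(1-\delta)\le2\delta$. Then (5.1) and (5.2) hold.

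*Reduction to one vector.* There is a fixed linear combination $\hat\zeta$ of the components of $\hat x$ such that

$$\frac{\|\hat\zeta-\zeta\|}{\|\zeta\|}\le\frac{\|\hat x-x^*\|}{\|x^*\|}.\tag{5.3}$$

For the norm $(\sum_j\nu_j\|x_j\|^2)^{1/2}$, take $\hat\zeta=\sum_j\nu_jb_j\hat x_j/\sum_j\nu_jb_j^2$ and use the Cauchy–Schwarz inequality. For the norm $\max_j\nu_j\|x_j\|$, take $\hat\zeta=\hat x_j/b_j$, where $j$ maximizes $\nu_jb_j$.

*Choice of the basis.* We choose the basis while the algorithm runs. The operators $F_j$ with $j\ne i$ do not depend on it. The restrictions of $A$ and $U$ to $V_k$ depend only on $e_1,\dots,e_{k+1}$.

At the $k$th evaluation of $F_i$, at a point $x$, choose $e_{3k-2}$ and $e_{3k-1}$ so that $x_i$ and $\sum_l\Gamma_{il}x_l$ lie in $V_{3k-1}$. Then choose any further orthonormal vector $e_{3k}$. The answer is now determined, and it is the same for every completion of the basis. The run is thus always consistent with an admissible problem, so it ends after at most $N$ evaluations of $F_i$.

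Choose one more basis vector so that $\hat\zeta\in V_{3N+1}$, and complete the basis. By (5.2) and (5.3),

$$\varepsilon\ge\exp(-t(3N+1)).$$

Finally, $N\ge1$. Otherwise the algorithm would return the same point for $f$ and $-f$, whose solutions are $x^*$ and $-x^*$, contradicting $\varepsilon<1$. Hence $4N\ge t^{-1}\log(1/\varepsilon)$, and (5.2) finishes the proof. □

If $\sigma_i=\kappa_i$, then $\kappa_i/\delta_i\le N_i\le3\kappa_i/\delta_i$. Remark 3.2 and Theorems 4.1, 4.2 and 5.1 therefore give the following result for the problem of [4].

**THEOREM 5.2.** *Let $n=2$, assume (A1) and (A2), and let $\delta=1-\tau\xi/(r_1r_2)>0$. With $\sigma_i=\kappa_i$, these assumptions follow from those of [4]. Let $0<\varepsilon\le1/2$.*

(i) *Repeating Algorithm 4.1 gives relative error at most $\varepsilon$ in $\|\cdot\|_v$ with at most $32(\kappa_i/\delta)\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F_i$, for $i=1,2$ simultaneously.*

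(ii) *Repeating the algorithm of Theorem 4.2 gives relative error at most $\varepsilon$ in $\|\cdot\|_\omega$ with*

$$O\Big(\frac{1+\sqrt{\kappa_i(\delta+\sigma_i)}}{\delta}\,\log\frac1\varepsilon\Big)$$

*evaluations of $F_i$, for $i=1,2$ simultaneously.*

(iii) *If $\kappa_i\ge2$ or $\delta\le1/2$, no deterministic algorithm valid in all Hilbert spaces improves the $i$th bound in (ii) by more than an absolute factor. The same holds for the bound in (i) when $\sigma_i=\kappa_i$.*

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020.

[3] H. Brezis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

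[4] Y. J. Cho, Y. P. Fang, N. J. Huang and H. J. Hwang, *Algorithms for systems of nonlinear variational inequalities*, J. Korean Math. Soc. **41** (2004), 489–499.

[5] N. Doikov and Yu. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim. **30** (2020), 3146–3169.

[6] D. Drusvyatskiy and L. Xiao, *Stochastic optimization with decision-dependent distributions*, arXiv:2011.11173.

[7] G. Kassay and J. Kolumbán, *System of multi-valued variational inequalities*, Publ. Math. Debrecen **56** (2000), 185–195.

[8] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, Comput. Optim. Appl. **82** (2022), 361–394.

[9] G. Lan, Y. Ouyang and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139.

[10] J. Lee, E. K. Ryu and C. Yun, *Nesterov acceleration with operator decomposition*, arXiv:2604.11105.

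[11] R. Luo, A. Rodomanov and S. U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov, *Complexity of multiblock convex-concave saddle-point problems with general smooth coupling*, arXiv:2610.12656.

[15] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin and A. Gasnikov, *Optimal oracle complexity of saddle-point problems with nonlinear coupling*, arXiv:2612.50851.

[16] G. Scutari, F. Facchinei, J.-S. Pang and D. P. Palomar, *Real and complex monotone communication games*, arXiv:1212.6235.

[17] V. Sharma, *Small-gain Nash: certified contraction to Nash equilibria in differentiable games*, arXiv:2512.06791.

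[18] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[20] A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova and S. U. Stich, *Decoupled SGDA for games with intermittent strategy communication*, arXiv:2501.14652.
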